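\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\blkdiag}{\operatorname{blkdiag}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}

\title{The Feasibility Threshold of the Block-Diagonal SDP for Optimal Decentralized Control of Random Uncertain Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\mathcal H_2$-guaranteed cost optimal decentralized control (ODC) problem is commonly replaced by a semidefinite program (SDP) in which one Lyapunov matrix with $m$ diagonal blocks serves all $M$ vertices of an uncertainty polytope. We ask when this SDP is feasible for Gaussian data with $n$ states. Let $\alpha\sqrt n$ be the smallest growth rate that its constraints can certify, so that feasibility requires $\alpha\le0$. If there are at least two vertices, or if no block contains almost all the states, we prove that $\alpha\ge1-\varepsilon$ with probability $1-e^{-cn^2}$. Thus the SDP is infeasible, and cannot even certify an improvement on the open-loop rate $\sqrt n$. For equal blocks, letting first $n$ and then $mM$ tend to infinity, we obtain the sharp law
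\[
\alpha=\sqrt2-(\kappa+o(1))(mM)^{-2/5},\qquad \kappa=\frac{5}{7\sqrt2}\Big(\frac{15\pi}{16}\Big)^{2/5}\approx0.778 .
\]
This value is attained with zero feedback. As a consequence, $\sqrt2$ is the exact threshold for diagonal stability of a Gaussian matrix. The proofs construct matching primal and dual certificates by free probability.
\end{abstract}

\section{Introduction}

In power networks, vehicle formations and other interconnected systems, each controller sees only the state of its own subsystem, and the plant is known only up to some uncertainty. The resulting optimal decentralized control (ODC) problem is nonconvex. A standard remedy, going back to Geromel, Bernussou and Peres \cite{GBP}, is to require one block-diagonal Lyapunov matrix for all vertices of the uncertainty polytope; see \cite{FZPK} for a general framework. The design problem then becomes a semidefinite program (SDP).

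Fast algorithms are available for this SDP. Ma et al.\ \cite{Ma} solve it by a semi-proximal augmented Lagrangian method, assuming strict feasibility. Yang, Zhao, Li and Sun \cite{YZLS} give an accelerated proximal ADMM, assuming that a Karush--Kuhn--Tucker point exists. Their test problems are built from standard Gaussian matrices and are indexed by the numbers $n$, $m$ and $M$ of states, blocks and vertices. This suggests a question that comes before the choice of algorithm. \emph{Is the SDP feasible for a Gaussian plant of type $(n,m,M)$, and if not, how much damping must be added to make it so?}

The existing theory of structured Lyapunov matrices is mostly deterministic. It gives existence conditions for special classes of matrices \cite{CHS,SZP}, measures of the conservatism of distributed certificates \cite{PL}, and worst-case bounds for common quadratic Lyapunov functions \cite{BNT}. For a standard Gaussian matrix $A$, the matrix $A/\sqrt n-\mu I$ becomes stable at May's threshold $\mu=1$ \cite{May}. It is known to be diagonally stable for $\mu>\sqrt2$, because the identity is then a Lyapunov matrix; see \cite[Proposition 2.3]{CEN} and \cite[Theorem 3.3]{Tour}. We know of no earlier result that locates the threshold once the diagonal, block-diagonal or common Lyapunov matrix is optimized. The difficulty is that this matrix depends on the data, may have order $n^2$ free entries, and may be arbitrarily ill-conditioned. Ill-conditioning matters: for $m=M=1$, a single input suffices to certify any decay rate.

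\subsection{Main Contribution}

Let $\alpha\sqrt n$ denote the damping at which the SDP becomes feasible. Our results are as follows.
\begin{itemize}
\item[i)] Two blocks of comparable size, or two vertices, already force $\alpha\ge1-o(1)$. The SDP is then feasible with probability at most $e^{-cn^2}$, for any number $m\le n$ of inputs.
\item[ii)] For equal blocks, $\sqrt2-\alpha$ is asymptotic to $\kappa(mM)^{-2/5}$, with an explicit constant $\kappa$. To this order, decentralization and uncertainty enter only through the product $mM$, and feedback brings no gain. An asymptotically optimal Lyapunov matrix is given in closed form.
\item[iii)] If all blocks have size $o(n)$, then $\alpha\to\sqrt2$. In particular, the sufficient condition for diagonal stability in \cite{CEN,Tour} is sharp for independent Gaussian entries.
\end{itemize}
Section \ref{sec2} states the problem and the theorems. Section \ref{sec3} proves infeasibility. Sections \ref{sec4} and \ref{sec5} construct the primal and dual certificates for the sharp law, and Section \ref{sec6} concludes.

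\medskip
\noindent\textbf{Notation.}
\begin{itemize}
\item We write $\re X=(X+X^*)/2$, and a scalar also denotes that multiple of the identity. The orthogonal projector onto a subspace $E$ is $\Pi_E$.
\item The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We put $\tr=n^{-1}\operatorname{Tr}$ and $\|X\|_2=n^{-1/2}\|X\|_F$.
\item The number of positive eigenvalues of a symmetric matrix $X$ is $n_+(X)$. Note that $n_+(X+\re Y)\le n_+(X)+\operatorname{rank}Y$.
\item For a partition $n=D_1+\dots+D_m$, the space of real block-diagonal matrices is $\cD$, and $\cE(X)$ is the block-diagonal part of $X$. A \emph{block subspace} is a subspace $E$ with $\Pi_E\in\cD$.
\end{itemize}

\section{Optimal decentralized control problem with Gaussian data}\label{sec2}

\subsection{Problem statement}

Consider the system
\[
\dot x=Ax+B_2u+B_1w,\qquad u=-Kx,\qquad K=\blkdiag\{K_1,\dots,K_m\},\quad K_j\in\RR^{1\times D_j},
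\]
where $(A,B_2)$ lies in the convex hull of the vertices $(A^i,B_2^i)$, $i=1,\dots,M$. Call $(W_1,W_2)$ \emph{admissible} if $W_1\in\cD$, $W_1\succ0$, and $W_2^\top$ has the pattern of $K$. The SDP of \cite{Ma,YZLS} minimizes a linear cost over admissible pairs and symmetric $W_3$ subject to
\begin{equation}\label{sdp}
\begin{bmatrix}W_1&W_2\\W_2^\top&W_3\end{bmatrix}\succeq0,\qquad
2\re(A^iW_1-B_2^iW_2^\top)+B_1B_1^\top\preceq0,\quad i=1,\dots,M .
\end{equation}
It returns the gain $K=W_2^\top W_1^{-1}$. Define the \emph{feasibility threshold}
\[
\alpha:=\inf\big\{\mu\in\RR:\ \text{some admissible pair has }\re(A^iW_1-B_2^iW_2^\top)\preceq\mu\sqrt n\,W_1\text{ for all }i\big\}.
\]
Suppose that each $A^i$ is replaced by $A^i-\mu\sqrt n\,I$. Then, for every $B_1$, the system \eqref{sdp} is infeasible if $\mu<\alpha$ and feasible if $\mu>\alpha$. For the latter, multiply $(W_1,W_2)$ by a large constant and take $W_3=W_2^\top W_1^{-1}W_2$.

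\begin{assume}
The entries of $A^i$ and $B_2^i$, $i=1,\dots,M$, are independent standard Gaussian variables. The number $M$ is fixed, and $n\to\infty$ along a given sequence of partitions.
\end{assume}

This assumption is in force throughout.

\subsection{The feasibility threshold}

Put $q:=\max_jD_j/(nM)$. Then $q\le1/2$ whenever $M\ge2$, and $q=1/(mM)$ for equal blocks.

\begin{thm}\label{thmA}
Suppose that $q\le q_0$ for a constant $q_0<1$. For every $\varepsilon>0$ there is $c>0$ such that $\PP(\alpha<1-\varepsilon)\le e^{-cn^2}$ for all large $n$. In particular, except with probability $e^{-cn^2}$, the system \eqref{sdp} is infeasible for every $B_1$.
\end{thm}

\begin{thm}\label{thmB}
Let $\kappa=\frac5{7\sqrt2}(15\pi/16)^{2/5}$. For every $\varepsilon>0$ there is $L_0$ with the following property. If $m$ and $M$ are fixed, $L:=mM\ge L_0$, and $D_1=\dots=D_m$, then
\[
\lim_{n\to\infty}\PP\Big(\big|\alpha-\sqrt2+\kappa L^{-2/5}\big|\le\varepsilon L^{-2/5}\Big)=1 .
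\]
The same holds if $W_2=0$ is imposed in the definition of $\alpha$.
\end{thm}

The case $m=1$, $W_2=0$ gives the best rate certified by a common quadratic Lyapunov function for $M$ Gaussian matrices.

\begin{cor}\label{corC}
If $\max_jD_j=o(n)$, then $\alpha\to\sqrt2$ in probability, and $\PP(\alpha<\sqrt2-\varepsilon)\le e^{-c(\varepsilon)n^2}$ for large $n$. In particular, $A^1/\sqrt n-\mu I$ has a diagonal Lyapunov matrix with probability tending to one if $\mu>\sqrt2$, and with probability at most $e^{-cn^2}$ if $\mu<\sqrt2$.
\end{cor}

\begin{remark}
Infeasibility can be due entirely to the convex restriction. Take $M=1$ and $(D_1,D_2)=(2^r,2^r-1)$. Since $\binom n{D_1}$ is odd, Wang's theorem \cite{Wang} shows that almost every plant admits arbitrary pole placement by a real decentralized gain. Theorem \ref{thmA} nevertheless applies.
\end{remark}

\begin{remark}
Deleting vertices can only decrease $\alpha$. Hence, if $\max_jD_j\le q_0n$, a single standard Gaussian vertex already causes infeasibility, however the other vertices are formed. Large feasible test problems must therefore depart from this model. The block sizes and the construction of the vertices for the random tests are not specified in \cite{YZLS}, so we draw no conclusion about the particular instances solved there.
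\end{remark}

In the proofs we use the normalization
\[
a_i:=\sqrt{2/n}\,A^i=x_i+y_i,\qquad x_i=x_i^\top,\quad y_i=-y_i^\top,
\]
under which a rate $\mu$ becomes $\lambda=\sqrt2\mu$. We need the following classical facts \cite{BS}.
\begin{itemize}
\item[(G)] Almost surely, $\|a_i\|\to2\sqrt2<3$ and $\|x_i\|\to2$. The eigenvalue distribution of $x_i$ tends to the semicircle law with density $\sqrt{4-x^2}/(2\pi)$, and that of $a_i$ tends to the uniform law on the disc of radius $\sqrt2$.
\end{itemize}

\section{Infeasibility of the SDP model}\label{sec3}

We first remove the feedback by passing to approximate Lyapunov inequalities. We then show that most eigenvalues of an approximate solution are comparable, and deduce Theorem \ref{thmA}.

\subsection{Elimination of the feedback}

\begin{defn}
A $(\lambda,\delta)$-\emph{certificate} for $(a_1,\dots,a_M)$ consists of a positive definite $W\in\cD$ and real matrices $a_i'$ such that
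\[
\|a_i'-a_i\|_2\le\delta,\qquad n_+\big(\re((a_i'-\lambda)W)\big)\le\delta n,\qquad i=1,\dots,M .
\]
A rate $\lambda\in[0,2]$ is \emph{excluded} if, for some $\delta>0$ and all large $n$, such a certificate exists with probability at most $1/2$.
\end{defn}

\begin{prop}\label{transfer}
Let $\lambda$ be excluded. Then there are $\delta,c>0$ such that, for all large $n$,
\begin{itemize}
\item[(a)] a $(\lambda,\delta)$-certificate exists with probability at most $e^{-\delta^2n^2/4}$;
\item[(b)] $\PP(\alpha<\lambda/\sqrt2)\le e^{-cn^2}$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Choose $\delta$ so that the set of tuples without a $(\lambda,2\delta)$-certificate has probability at least $1/2$. Suppose that $(A^1,\dots,A^M)$ is within Euclidean distance less than $r=\delta n/\sqrt2$ of this set. Then it has no $(\lambda,\delta)$-certificate. By Gaussian concentration, the distance condition fails with probability at most $e^{-r^2/2}$.

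(b) Put $F_i=\sqrt{2/n}\,[A^i,\,-B_2^i]$. If $\alpha<\lambda/\sqrt2$, some admissible pair satisfies $\re(F_i[W_1;W_2^\top])\preceq\lambda W_1$ for all $i$. Fix a small $\beta>0$, and call a block large if $D_j>\beta n$. Let $\widetilde W_2$ be $W_2$ with the columns of the large blocks set to zero; there are at most $1/\beta$ such columns. Define
\[
Y=[W_1;\widetilde W_2^\top],\qquad W=(Y^\top Y)^{1/2}=(W_1^2+\widetilde W_2\widetilde W_2^\top)^{1/2},\qquad U=YW^{-1}.
\]
Then $W\in\cD$, and $W\succeq W_1$ by operator monotonicity of the square root. Since $\lambda\ge0$,
\[
n_+\big(\re((F_iU-\lambda)W)\big)\le n_+\big(\re(F_iY)-\lambda W_1\big)\le1/\beta .
\]
The matrix $U$ is a direct sum of isometries $\RR^{D_j}\to\RR^{D_j+1}$, equal to the standard inclusion on the large blocks. Its remaining entries number at most $2\beta n^2$. By the volume bound, the set of all such $U$ contains a deterministic $\delta/4$-net, in operator norm, of size at most $(1+8/\delta)^{2\beta n^2}$.

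Except with probability $Me^{-n^2}$, we have $\|F_i\|_F\le4\sqrt n$ for all $i$. The net point $U'$ nearest to $U$ then satisfies $\|F_iU-F_iU'\|_2\le\delta$. So $(F_iU')_i$ has a $(\lambda,\delta)$-certificate when $n$ is large. For each fixed $U'$, this tuple has the same law as $(a_i)_i$. Part (a) and a union bound give (b), provided that $2\beta\log(1+8/\delta)\le\delta^2/8$.
\end{proof}

\begin{remark}
Part (a) covers every modification of the $A^i$ of rank at most $\delta n$. Our lower bounds therefore also hold for up to $\delta n$ actuators placed with full knowledge of the plant, even with centralized and vertex-dependent gains, as long as the common Lyapunov matrix lies in $\cD$.
\end{remark}

\subsection{The eigenvalues of the Lyapunov matrix}

The next lemma is a quantitative block version of dimension expansion \cite{LZ}. It is proved in Appendix \ref{appA}. Expansion has also been used to bound condition numbers in operator scaling \cite{KLR}.

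\begin{lemma}\label{expand}
For every $q_0<1$ there are $c_0,\gamma\in(0,1)$ such that, if $q\le q_0$, the following holds with probability tending to one. Let $\RR^n=E\oplus H\oplus F$ be any orthogonal decomposition into block subspaces with $r:=\min(\dim E,\dim F)\ge1$ and $\dim H\le\min(c_0r/q,\,n/2)$. Then
\[
\sum_{i=1}^M\|\Pi_Fa_i\Pi_E\|_F^2\ge\gamma^2Mr .
\]
\end{lemma}

Suppose that $\lambda\in[0,2]$ is not excluded. Then, along a subsequence, $(\lambda,\delta_n)$-certificates with $\delta_n\to0$ exist with probability greater than $1/2$. These events eventually meet any events whose probability tends to one. We can therefore select deterministic tuples $(a_i)$ that have such certificates and satisfy $\|a_i\|\le3$, the limits in (G), and the conclusion of Lemma \ref{expand}. We call this a \emph{critical sequence}. Finitely many further events of probability tending to one may be imposed on it.

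At most $\delta_nn$ singular values of $a_i'-a_i$ exceed $\sqrt{\delta_n}$. After removing them, we have
\begin{equation}\label{crit}
\|a_i'-a_i\|\to0,\qquad n_+\big(\re((a_i'-\lambda)W)\big)=o(n).
\end{equation}
Let $w_1\ge\dots\ge w_n$ be the eigenvalues of $W$, scaled so that $w_{\lceil n/2\rceil}=1$. For $R\ge1$, let $W_R\in\cD$ be obtained by moving each eigenvalue to the nearest point of $[1/R,R]$.

\begin{prop}\label{tails}
There are $\Lambda,R_0>1$, depending only on $q_0$, with the following property. Consider a critical sequence with $q\le q_1$ for a constant $q_1\le q_0$, and put $p=\log(1+c_0/q_1)/\log\Lambda$. For each fixed $R\ge R_0$ and all large $n$,
\begin{align}
\#\{j:w_j\notin[1/R,R]\}&\le2(R_0/R)^pn,\label{tail1}\\
n_+\big(\re((a_i-\lambda-\varepsilon_n)W_R)\big)&\le3(R_0/R)^pn,\label{tail2}
\end{align}
where $\varepsilon_n\to0$.
\end{prop}

\begin{proof}
Let $\Lambda=512/\gamma^2$ and fix $\beta\in(0,1/2)$. For $\beta n\le j\le n/2$, put $g=\lfloor c_0\min(j/q_1,n/4)\rfloor$. We claim that, for large $n$ and all such $j$,
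\begin{equation}\label{step}
w_{j+g+1}>w_j/\Lambda .
\end{equation}
Suppose not. Take an eigenbasis of $W$ adapted to the blocks. Let $E$, $H$ and $F$ be spanned by the first $j$, the next $g$, and the remaining vectors. Then $\dim F\ge n/4$, and Lemma \ref{expand} applies with $r\ge\min(\beta,1/4)n$.

By \eqref{crit}, $N=\re((\lambda-a_i')W)$ is positive semidefinite on a subspace $S$ of codimension $o(n)$. Since $\|a_i'\|\le4$, we have $\xi^\top N\xi\le6|\xi||W\xi|$ for every $\xi$. Let $\xi\in E\cap S$ and $\zeta\in F\cap S$. Then
\[
2\zeta^\top N\xi=-\zeta^\top a_i'W\xi-\xi^\top a_i'W\zeta,\qquad |\xi||W\zeta|\le\Lambda^{-1}|W\xi||\zeta| .
\]
The Cauchy--Schwarz inequality for $N$ on $S$ gives
\[
|\zeta^\top a_i'W\xi|\le4|\xi||W\zeta|+12\big(|\xi||W\xi||\zeta||W\zeta|\big)^{1/2}\le16\Lambda^{-1/2}|W\xi||\zeta| .
\]
Thus all but $o(n)$ singular values of $\Pi_Fa_i'\Pi_E$ are at most $16\Lambda^{-1/2}$. It follows that $\|\Pi_Fa_i\Pi_E\|_F^2\le\gamma^2r/2+o(n)$ for every $i$, uniformly in $j$. This contradicts Lemma \ref{expand} and proves \eqref{step}.

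Iterate \eqref{step} from $j=\lceil\beta n\rceil$ until the index exceeds $n/2$. Each step multiplies the index by at least $1+c_0/q_1$ or increases it by at least $c_0n/4$. So there are at most $\log(1/\beta)/\log(1+c_0/q_1)+2/c_0+2$ steps, and
\[
w_{\lceil\beta n\rceil}\le R_0\beta^{-1/p},\qquad R_0:=\Lambda^{2+2/c_0}.
\]
The hypothesis of Lemma \ref{expand} is symmetric in $E$ and $F$. Counting from the smallest eigenvalue therefore gives $w_{n+1-\lceil\beta n\rceil}\ge\beta^{1/p}/R_0$. Taking $\beta=(R_0/R)^p$ proves \eqref{tail1}, which is trivial if this number is at least $1/2$.

Finally, \eqref{tail1} bounds the rank of $W-W_R$. Also $\re((a_i-a_i')W_R)\preceq\varepsilon_nW_R$ with $\varepsilon_n=R^2\max_i\|a_i-a_i'\|$. Hence \eqref{tail2} follows from \eqref{crit}.
\end{proof}

It remains to show that an unstable matrix cannot have such a well-conditioned approximate Lyapunov matrix. We use the Cayley transform, as in the decay estimates for low-rank Lyapunov equations \cite{Penzl}.

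\begin{proof}[Proof of Theorem \ref{thmA}]
By Proposition \ref{transfer}, it suffices to exclude every $\lambda\in[0,\sqrt2)$. Otherwise, take a critical sequence, fix $\lambda'\in(\lambda,\sqrt2)$, and apply Proposition \ref{tails} with $q_1=q_0$. Put
\[
X=W_R^{-1/2}(a_1-\lambda')W_R^{1/2},\qquad Y=(6+X)(6-X)^{-1}.
\]
Since $\|a_1-\lambda'\|\le5$, we have $\|Y\|\le11R$. Moreover,
\[
Y^\top Y-I=24(6-X)^{-\top}(\re X)(6-X)^{-1}.
\]
By \eqref{tail2}, at most $3(R_0/R)^pn$ singular values of $Y$ exceed one. Weyl's inequality between products of eigenvalues and of singular values gives
\[
\frac1n\sum_{z}\log^+\Big|\frac{6+z-\lambda'}{6-z+\lambda'}\Big|\le3(R_0/R)^p\log(11R),
\]
where $z$ runs over the eigenvalues of $a_1$. The summand is continuous on $|z|\le3$ and positive when $\re z>\lambda'$. By (G), the left side has a positive limit, which does not depend on $R$. For large $R$ this is a contradiction.
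\end{proof}

\section{An asymptotically optimal Lyapunov matrix}\label{sec4}

From now on the blocks are equal and $L=mM$. We first describe the limit $n\to\infty$, and then prove the upper bound of Theorem \ref{thmB}.

\subsection{The limiting model}

Let $u=\blkdiag\{I,\omega I,\dots,\omega^{m-1}I\}$, where $\omega$ is a primitive $m$th root of unity. Then
\[
\cE(X)=\frac1m\sum_{j=0}^{m-1}u^jXu^{-j}.
\]
We use asymptotic freeness \cite{VDN} in its strong form.
\begin{itemize}
\item[(F)] For fixed $m$ and $M$, the normalized trace and the operator norm of every polynomial in $x_i,y_i,u$ converge almost surely. The limits are the trace and norm of the same polynomial in a $C^*$-algebra with a faithful tracial state $\tau$. In this algebra $x_i$ and $\sqrt{-1}\,y_i$ are standard semicircular, and $x_1,y_1,\dots,x_M,y_M,u$ are free.
\end{itemize}
The norm statement is Schultz's theorem for real Gaussian matrices \cite{Schultz}, applied to the $m^2M$ independent blocks; norm convergence passes to $m\times m$ matrices of polynomials. By polynomial approximation, (F) also holds for expressions containing continuous functions of the $x_i$. We use the same letters for matrices and for their limits. In the limit algebra, $\|c\|_2=\tau(c^*c)^{1/2}$ and $c^\circ=c-\tau(c)$.

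A \emph{reduced word} is a product of centered letters in which neighbors come from different free subalgebras. Reduced words with different sequences of subalgebras are orthogonal for $\tau$.

The reason why only $L$ matters is the following observation:
\[
\text{the $L$ elements }u^ja_iu^{-j}\quad(0\le j<m,\ 1\le i\le M)\quad\text{generate free $C^*$-algebras.}
\]
Indeed, let $c_1,\dots,c_r\in C^*(a_1,\dots,a_M)$ be centered, and let consecutive $j_\nu$ be distinct. Then the powers $u^{j_{\nu+1}-j_\nu}$ are centered, so $u^{j_1}c_1u^{j_2-j_1}c_2\cdots c_ru^{-j_r}$ has trace zero. Hence the $m$ conjugates of $C^*(a_1,\dots,a_M)$ are free, and each contains $M$ free copies. We label all the copies $a_\ell=x_\ell+y_\ell$, $1\le\ell\le L$, with the original ones first, and write $\cA_\ell=C^*(1,a_\ell)$. We omit the index when discussing one copy. Note that $y^*=-y$ and $\tau(y^2)=-1$.

Define $\eta=\eta_L>0$ and $\phi$ by
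\[
\phi=(x-2+\eta)_+,\qquad\tau(\phi)=\frac1{4L}.
\]
In computations in the limit algebra, $O(\cdot)$, $o(\cdot)$ and $\sim$ refer to $L\to\infty$. The semicircle density at $2-z$ is asymptotic to $\sqrt z/\pi$ as $z\downarrow0$. Therefore $\tau(\phi)\sim\frac4{15\pi}\eta^{5/2}$ and $\tau(\phi^2)\sim\frac{16}{105\pi}\eta^{7/2}$, so that
\begin{equation}\label{eta}
\eta\sim\Big(\frac{15\pi}{16L}\Big)^{2/5},\qquad\tau(\phi^2)\sim\frac47\eta\,\tau(\phi)=\frac{\eta}{7L}.
\end{equation}
Introduce the self-adjoint elements
\begin{equation}\label{hdef}
T_\ell=y_\ell\phi_\ell-\phi_\ell y_\ell,\qquad
h=\frac12\sum_{\ell=1}^LT_\ell=\frac m2\sum_{i=1}^M\cE(T_i),\qquad
t_\ell=h-\frac12T_\ell .
\end{equation}
They are centered, and $t_\ell$ is free from $\cA_\ell$. Since $\tau(T^2)=2\tau(\phi^2)-2\tau(\phi)^2$, we obtain
\begin{equation}\label{sigma}
\sigma^2:=\tau(t^2)=\frac{L-1}4\,\tau(T^2)\sim\frac\eta{14}.
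\end{equation}
Free centered self-adjoint elements satisfy $\|\sum z_j\|\le\max\|z_j\|+2(\sum\tau(z_j^2))^{1/2}$ \cite{V86}. As $\|T\|\le4\eta$, this gives $\|h\|,\|t\|=O(\sqrt\eta)$.

Finally, for a fixed $s>0$, put
\[
\lambda=2-s\eta,\qquad k=\lambda-x,\qquad b=\lambda-a=k-y,\qquad v=ty-yt .
\]
Then $v=v^*$, $\|v\|=O(\sqrt\eta)$, $\tau(v)=\tau(tv)=0$, $\tau(v^2)=2\sigma^2$, and $\|k\phi\|=O(\eta^2)$.

\subsection{The upper bound}

Our Lyapunov matrix is
\begin{equation}\label{W1}
W_1=1+2h=1+m\sum_{i=1}^M\cE\big(y_i\phi_i-\phi_iy_i\big).
\end{equation}
Seen from one copy, it equals $1+T+2t$. The proof will show that $T$ lowers the top of the spectrum of $x$ by $\eta$, while the noise $t$ from the other copies raises it by $4\sigma^2\sim2\eta/7$.

\begin{prop}\label{primal}
Let $0<s<5/7$. For all large $L$, the element $W_1$ of the limit algebra satisfies $W_1\succeq1/2$, and $\re(bW_1)$ is positive and invertible.
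\end{prop}

\begin{proof}
The first assertion follows from $\|h\|=O(\sqrt\eta)$. For the second, expand
\[
\re(bW_1)=(1+t)k(1+t)-tkt+v+\re(bT),\qquad bT=ky\phi-k\phi y-y^2\phi+y\phi y .
\]
Hence $N:=(1+t)^{-1}\re(bW_1)(1+t)^{-1}$ satisfies, in operator norm,
\begin{equation}\label{Nexp}
N=k+\phi-2\sigma^2+v+\re(ky\phi)+U+O(\eta^{3/2}),
\end{equation}
where
\[
U=\re\big(y\phi y-(y^2+1)\phi\big)-tkt-tv-vt+2\sigma^2,\qquad\|U\|=O(\eta).
\]

The algebras $\mathcal X=C^*(1,x)$ and $\mathcal B=C^*(1,y,t)$ are free. The algebra they generate acts faithfully on its $L^2$ space by left multiplication. As in the usual norm estimates for free products, let $P$ project onto the reduced words that begin with a letter of $\mathcal X$, and let $Q=1-P$. For $f\in\mathcal X$ and $d\in\mathcal B$,
\begin{equation}\label{PQ}
QfQ=\tau(f)Q,\qquad PdP=\tau(d)P .
\end{equation}
If $d$ is centered, then $dP=QdP$, and so $Pd^*fdP=\tau(f)\tau(d^*d)P$. These rules give
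\[
Py\phi yP=-\tau(\phi)P,\qquad PtktP=\lambda\sigma^2P,\qquad P(tv+vt)P=0 .
\]
They also give $P(y^2+1)\phi P=P(y^2+1)Q\phi P$, where $\|Q\phi\|=\|\phi\|_2=o(\eta)$. Therefore $\|PUP\|=o(\eta)$.

Put $k_1=(2-\eta-x)_++\eta^{5/4}$, so that $k+\phi=k_1+(1-s)\eta-\eta^{5/4}$. The region $x>2-2\eta$ contributes $O(\eta^{3/2-5/4})$ to $\tau(k_1^{-1})$. Elsewhere $k_1\ge(2-x)/2$. By dominated convergence,
\[
\tau(k_1^{-1})\to\int_{-2}^2\frac{\sqrt{4-x^2}}{2\pi(2-x)}\,dx=1 .
\]
Let $\xi$ be a unit vector, and put $z=\langle\xi,k_1\xi\rangle^{1/2}$. By \eqref{PQ},
\[
\|Q\xi\|\le\|Qk_1^{-1/2}\|\,z=\tau(k_1^{-1})^{1/2}z=(1+o(1))z .
\]
We also have $\|k\xi\|\le3z+O(\eta)$, $PvP=0$ and $\|vP\|=\sqrt2\sigma$. Consequently, uniformly in $\xi$,
\begin{align*}
|\langle\xi,v\xi\rangle|&\le2\sqrt2\sigma\|Q\xi\|+O(\sqrt\eta)\|Q\xi\|^2,\\
|\langle\xi,U\xi\rangle|+|\langle\xi,ky\phi\,\xi\rangle|&\le O(\eta)z+o(\eta).
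\end{align*}
Insert these bounds into \eqref{Nexp}, minimize over $z$, and use \eqref{sigma}:
\begin{align*}
\langle\xi,N\xi\rangle&\ge(1-o(1))z^2-(2\sqrt2+o(1))\sigma z+(1-s)\eta-2\sigma^2-o(\eta)\\
&\ge(1-s)\eta-4\sigma^2-o(\eta)=\big(\tfrac57-s-o(1)\big)\eta .\qedhere
\end{align*}
\end{proof}

\section{A matching dual certificate}\label{sec5}

We first show that every approximate Lyapunov matrix is close to the identity when $L$ is large. We then construct a dual solution whose residual is small enough to be absorbed by this estimate.

\subsection{Rigidity of the Lyapunov matrix}

Apply Proposition \ref{tails} with $q_0=1/2$ and $q_1=1/L$. Then $R_0$ is an absolute constant, and $p\ge5$ for large $L$. The matrix in \eqref{tail2} has norm at most $(5+o(1))R$. Thus, for every bounded sequence of matrices $Z\succeq0$,
\begin{equation}\label{test}
\tr\big(Z\re((\lambda-a_i)W_R)\big)\ge-C_0\|Z\|R^{-4}-o(1)\qquad(n\to\infty),
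\end{equation}
where $C_0=15R_0^5$.

\begin{lemma}\label{rigid}
For every $\varepsilon>0$ there is $L_1$ such that, for $L\ge L_1$, there are events of probability tending to one with the following property. Every critical sequence lying in these events satisfies
\[
\limsup_{n\to\infty}\|W_R-I\|_2\le\varepsilon\qquad\text{for every }R\ge R_0 .
\]
\end{lemma}

\begin{proof}
Sum \eqref{tail1} over dyadic scales. The eigenvalues of $W$ outside $[1/R',R']$ then contribute $O(R'^{-3})$ to $\limsup\|W_R-I\|_2^2$, uniformly in $R$ and $L$. Fix $R'\ge R_0$ so that this contribution is at most $\varepsilon^2/2$. Next fix $\beta\in(0,1)$ with $48\beta R'^2\le\varepsilon^2/2$. Take a bounded continuous $f\ge0$ with $\tau(f(x))=1$ and $\tau(xf(x))\ge2-\beta$. Finally, fix $R_1\ge R'$ with $C_0\|f\|_\infty R_1^{-3}\le\beta$.

We claim that, for large $L$ and with probability tending to one,
\begin{equation}\label{unif}
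\Big|\frac1M\sum_{i=1}^M\tr\big(f(x_i)Xa_iY\big)-\tau(xf(x))\tr(X)\tr(Y)\Big|\le\beta
\end{equation}
for all symmetric $X,Y\in\cD$ of norm at most $\sqrt{R_1}$. We obtain this uniform freeness from concentration, in the spirit of \cite{V98}.

Replace $a_i$ by $O_ia_iO_i^\top$, with independent Haar matrices $O_i\in SO(n)$. This preserves the law. Condition on matrices $a_i$ that satisfy (G). Haar conjugation makes bounded deterministic families asymptotically free \cite{CS}. Since $\tr a_i\to0$ and $\tr(f(x_i)a_i)\to\tau(xf(x))$, the mean of the expression inside the absolute value in \eqref{unif} tends to zero, uniformly in $X$ and $Y$. As a function of $(O_1,\dots,O_M)$, this expression is $C/\sqrt{nM}$-Lipschitz in the Frobenius metric.

On $SO(n)^M$, a $1$-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-c'nr^2}$, where $c'>0$ is absolute \cite[Chapter 5]{Meckes}. So, for fixed $(X,Y)$, a deviation of $\beta/3$ has probability at most $2e^{-cMn^2}$. An operator-norm net of pairs $(X,Y)$ that approximates the expression within $\beta/3$ has size at most $e^{Cn^2/m}$. Here $c$ and $C$ depend only on $\varepsilon$. The union bound proves the claim as soon as $mM>C/c$.

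Now let $V=W_{R_1}$. Apply \eqref{test} with $Z=V^{-1/2}f(x_i)V^{-1/2}$ and average over $i$. Using \eqref{unif} with $X=V^{-1/2}$ and $Y=V^{1/2}$, and recalling that $\lambda\le2$, we get
\[
(2-\beta)\tr(V^{-1/2})\tr(V^{1/2})\le2+2\beta+o(1).
\]
Let $l_1,\dots,l_n$ be the logarithms of the eigenvalues of $V$. Zero is a median of these numbers, so
\[
3\beta+o(1)\ge\tr(V^{-1/2})\tr(V^{1/2})-1=\frac1{n^2}\sum_{j,j'}\Big(\cosh\frac{l_j-l_{j'}}2-1\Big)\ge\frac1{16n}\sum_jl_j^2 .
\]
On $[1/R',R']$ we have $|w-1|\le R'|\log w|$. The eigenvalues in this interval therefore contribute at most $48\beta R'^2+o(1)\le\varepsilon^2/2+o(1)$ to $\|W_R-I\|_2^2$.
\end{proof}

\subsection{The lower bound}

Fix $s>5/7$. For $\theta>0$, put
\[
\rho=\frac{c_\theta}{2+\theta-\min(x,2)},
\]
where $c_\theta$ is chosen so that $\tau(\rho)=1$. Then $J:=\tau(\rho^2(2-x))\le c_\theta$, and $c_\theta\to1$ as $\theta\to0$. Fix $\theta$, independently of $L$, so that $(4+J)/7<s$. For each copy, define
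\begin{equation}\label{Zdef}
\Gamma=-t-\rho v,\qquad Z=(1+\Gamma)\phi(1+\Gamma)^*\succeq0,\qquad\Theta=Zb+b^*Z .
\end{equation}

\begin{prop}\label{dual}
There are $c_1,C_1>0$, depending only on $s$ and $\theta$, such that for all large $L$,
\[
\tau\Big(\sum_{\ell=1}^L\Theta_\ell\Big)\le-c_1\eta,\qquad\Big\|\sum_{\ell=1}^L\Theta_\ell\Big\|_2\le C_1\eta .
\]
\end{prop}

\begin{proof}
We have $\Gamma=-(1-\rho y)t-\rho ty$ and $\Gamma^*=-t(1+y\rho)+yt\rho$. For $c,g,d\in\cA$, freeness gives $\tau(ctd)=0$ and $\tau(ctgtd)=\sigma^2\tau(g)\tau(cd)$. Hence
\[
\tfrac12\tau(\Theta)=\tau(Zk)=\tau(\phi k)+\sigma^2\tau(\phi)\big(\lambda+2\tau(\rho^2k)\big).
\]
Since $\phi k=(1-s)\eta\phi-\phi^2$, equations \eqref{eta} and \eqref{sigma} yield
\[
L\tau(\Theta)=\frac\eta2\Big(1-s-\frac47+\frac{2+2J}{14}+o(1)\Big)=\frac\eta2\Big(\frac{4+J}7-s+o(1)\Big).
\]
This proves the first bound. For the second, split $\Theta=2\re(b^*Z)$ according to its degree in $t$. All errors below are measured in $\|\cdot\|_2$. We repeatedly use $\sqrt L\,\|\phi\|_2=O(\sqrt\eta)$.

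\smallskip\noindent\textbf{Degree 0.} This part is $T+2k\phi$, and $\sum_\ell T_\ell=2h$. The elements $(k\phi)_\ell^\circ$ are mutually orthogonal and have norm $O(\eta)\|\phi\|_2$. Also $L\tau(k\phi)=O(\eta)$. So the sum over all copies is $2h+O(\eta)$.

\smallskip\noindent\textbf{Degree 1.} This part is twice the real part of
\begin{equation}\label{deg1}
-[b^*(1-\rho y)]\,t\,[\phi]-[b^*\rho]\,t\,[y\phi]-[b^*\phi]\,t\,[1+y\rho]+[b^*\phi y]\,t\,[\rho].
\end{equation}
Each term has the form $ctd$ with $c,d\in\cA$ and $\|c\|_2\|d\|_2=O(\|\phi\|_2)$. Write
\[
ctd=\tau(c)\tau(d)\,t+c^\circ td+\tau(c)\,td^\circ .
\]
In copy $\ell$, the second summand consists of reduced words in $\cA_1,\dots,\cA_L$ whose first letter lies in $\cA_\ell$. The third consists of reduced words whose last letter lies in $\cA_\ell$. Each of these two families is therefore orthogonal as $\ell$ varies, and its sum has norm at most $\sqrt L\,\sigma\|c\|_2\|d\|_2=O(\eta)$.

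The coefficients $\tau(c)\tau(d)$ of the four terms in \eqref{deg1}, with their signs, are
\[
-(\lambda+1)\tau(\phi),\qquad0,\qquad-\tau(k\phi),\qquad-\tau(\phi).
\]
Their sum is $-(4+O(\eta))\tau(\phi)=-(1+O(\eta))/L$. We have $\sum_\ell t_\ell=(L-1)h$ and $1/L=O(\eta)$. So the sum of the degree-one parts is $-2h+O(\eta)$. This cancels the main term of degree zero.

\smallskip\noindent\textbf{Degree 2.} The element $b^*\Gamma\phi\Gamma^*$ is a sum of four terms $ctgtd$. Here $c,d\in\cA$ are bounded independently of $L$, and $g\in\{\phi,y\phi,\phi y,y\phi y\}$. Write
\[
ctgtd=\tau(g)\,ct^2d+c^\circ tg^\circ td+\tau(c)\,tg^\circ td .
\]
Since $|\tau(g)|\le1/(4L)$ and $\|t^2\|=O(\eta)$, the first summands add up to $O(\eta)$. In copy $\ell$, the second summand consists of reduced words whose first letter lies in $\cA_\ell$, and the third of reduced words whose second letter lies in $\cA_\ell$. By orthogonality, their sums are $O(\sqrt L\,\sigma^2\|\phi\|_2)=O(\eta^{3/2})$.

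Adding the three parts proves the second bound.
\end{proof}

\begin{prop}\label{excl}
For every $s>5/7$ and all large $L$, the rate $\lambda=2-s\eta_L$ is excluded.
\end{prop}

\begin{proof}
Formulas \eqref{hdef} and \eqref{Zdef} also define real $n\times n$ matrices $Z_i\succeq0$ and $\Theta_i$, $1\le i\le M$. Their norms are bounded independently of $n$ when all $\|a_i\|\le3$. Put
\[
Y_n=m\sum_{i=1}^M\cE(\Theta_i).
\]
Conjugation by $u$ fixes $h$ and permutes the copies. Hence the limit of $Y_n$ in the sense of (F) is $\sum_\ell\Theta_\ell$.

Suppose that $\lambda$ is not excluded. Choose a critical sequence along which $\tr Y_n$ and $\|Y_n\|_2$ have the limits given by (F), and to which Lemma \ref{rigid} applies with $\varepsilon=c_1/(2C_1)$. By Proposition \ref{dual}, for every $R\ge R_0$ and as $n\to\infty$,
\[
\tr(W_RY_n)\le\tr Y_n+\|W_R-I\|_2\|Y_n\|_2\le-c_1\eta/2+o(1).
\]
On the other hand, $W_R\in\cD$, so \eqref{test} gives
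\[
\tr(W_RY_n)=2m\sum_{i=1}^M\tr\big(Z_i\re((\lambda-a_i)W_R)\big)\ge-C(L)R^{-4}-o(1).
\]
With $L$ fixed and $R$ large, these two bounds contradict each other.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Fix $0<s_-<5/7<s_+$, and let $L$ be large. The matrix \eqref{W1} is real, symmetric and block-diagonal. By Proposition \ref{primal} and (F), with probability tending to one it is positive definite and satisfies $\re(a_iW_1)\preceq(2-s_-\eta)W_1$ for all $i$. Together with Propositions \ref{excl} and \ref{transfer}, this gives
\[
\sqrt2-\frac{s_+\eta}{\sqrt2}\le\alpha\le\sqrt2-\frac{s_-\eta}{\sqrt2}
\]
with probability tending to one. The upper bound uses $W_2=0$, and imposing $W_2=0$ cannot decrease $\alpha$. Now take $s_\pm$ close to $5/7$ and use \eqref{eta}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corC}]
The choice $W_1=I$, $W_2=0$ gives $\alpha\le\sqrt2+o(1)$ by (G). For the lower bound, fix a large $m'$ and put $\lambda=2-\eta_{m'M}$. By Proposition \ref{excl}, this rate is excluded for $m'$ equal blocks. Take $\delta$ from Proposition \ref{transfer}(a).

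Merge the given blocks into $m'$ groups of size $n/m'+o(n)$. Choose an index set $S$ of size $n'=n-o(n)$ that contains the same number of indices from each group. For every $W\in\cD$, the submatrix $W_{SS}$ is block-diagonal for these $m'$ equal groups. Moreover, $((a_i'-\lambda)W)_{SS}$ and $(a_i'-\lambda)_{SS}W_{SS}$ differ by a matrix of rank $o(n)$.

Thus, if $n$ is large and all $\|a_i\|\le3$, a $(\lambda,\delta/2)$-certificate for $(a_i)$ restricts to a $(\lambda,\delta)$-certificate for $(\sqrt{n/n'}\,(a_i)_{SS})_i$. The latter exists with probability tending to zero. So $\lambda$ is excluded for the given partitions. Apply Proposition \ref{transfer}(b), and note that $\eta_{m'M}\to0$ as $m'\to\infty$. The statement on diagonal stability is the case $m=n$, $M=1$, $W_2=0$.
\end{proof}

\section{Conclusions and future work}\label{sec6}

For large Gaussian plants, the block-diagonal SDP for the ODC problem is infeasible as soon as there are two comparable blocks or two independent vertices. For equal blocks, the damping that restores feasibility is $(\sqrt2-(\kappa+o(1))(mM)^{-2/5})\sqrt n$. To this order it is attained by the explicit matrix \eqref{W1}, with no feedback.

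Two questions remain open. First, for equal blocks and fixed $mM\ge2$, our results give $1-o(1)\le\alpha\le\sqrt2-c(m,M)$ with $c(m,M)>0$, where the upper bound follows by adding vertices. We have not proved that $\alpha$ converges in this case, nor that it stays strictly above one when $mM$ is small. Second, Theorem \ref{thmB} takes $n\to\infty$ first. It suggests a correction of order $n^{-2/5}$ for diagonal stability, but proving this would require estimates that are uniform in $m$.

\appendix
\section{Proof of Lemma \ref{expand}}\label{appA}

We use Szarek's bound \cite{Szarek}: for $0<\gamma<1$, the $e$-dimensional subspaces of $\RR^D$ have a $\gamma$-net of size at most $(C/\gamma)^{e(D-e)}$. Here the distance is the operator norm of the difference of the projectors, and $C\ge1$ is absolute.

Put $c_0=(1-q_0)/16$. Let $e,g,f$ be the dimensions of $E,H,F$, and let $e_j,g_j$ be the dimensions of $E,H$ in block $j$. Transposition preserves the law of the $a_i$, so we may assume that $r=e\le f$. Then $f\ge n/4$. Set $N=Mef$, so that $N\ge Men/4$.

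\medskip\noindent\textbf{Counting the subspaces.} Fix the numbers $e_j$ and $g_j$. Since $D_j\le qMn$ and $z(1-z)$ is concave,
\[
\sum_je_j(D_j-e_j)\le qMn\sum_jD_j\frac{e_j}{D_j}\Big(1-\frac{e_j}{D_j}\Big)\le qMe(n-e).
\]
Also $\sum_jg_j(D_j-g_j)\le qMng$. Using $n-e=f+g$ and $g\le c_0e/q$, the two sums together are at most
\[
qN+2qMng\le(q+8c_0)N\le\tfrac12(1+q_0)N .
\]
Hence the pairs $(E,H)$ have a $\gamma$-net of size at most $(C/\gamma)^{(1+q_0)N/2}$. For each net point $(E',H')$, fix an $f$-dimensional subspace $F'$ of $(E'+H')^\perp$.

\medskip\noindent\textbf{Passing to the net.} Suppose that all $\|a_i\|\le3$ and that $(E,H,F)$ violates the conclusion. A net point within distance $\gamma$ satisfies $\|(I-\Pi_E)\Pi_{E'}\|\le\gamma$ and $\|(I-\Pi_F)\Pi_{F'}\|\le2\gamma$. Therefore
\[
\|\Pi_{F'}a_i\Pi_{E'}\|_F\le\|\Pi_Fa_i\Pi_E\|_F+9\gamma\sqrt e,
\]
and so
\[
\frac n2\sum_{i=1}^M\|\Pi_{F'}a_i\Pi_{E'}\|_F^2\le50\gamma^2Men\le200\gamma^2N .
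\]
For a fixed net point, the left side has the $\chi^2$ distribution with $N$ degrees of freedom. By the Chernoff bound, this inequality has probability at most $(24\gamma)^N$.

\medskip\noindent\textbf{The union bound.} Choose $\gamma$, depending only on $q_0$, so that $24C\gamma^{(1-q_0)/2}\le\exp(-8)$. The union over the net then has probability at most $\exp(-8N)\le\exp(-2n)$. There are at most $\prod_j(D_j+1)^2\le4^n$ choices of the numbers $e_j,g_j$. Including the transposed case, the conclusion fails with probability at most
\[
\PP\big(\max_i\|a_i\|>3\big)+2\cdot4^n\exp(-2n),
\]
which tends to zero. \hfill$\square$

\end{document}
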